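# Graph Growth and the Size of Dynamic Bayesian Network Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states per variable a dynamic Bayesian network (DBN) needs in order to approximate the finite-horizon invariance probabilities of a continuous Markov process. The setting is that of Soudjani, Abate and Majumdar: $n$ variables with independent noise and Lipschitz conditional densities. We take the safe set to be the unit box, the Lipschitz constant to be fixed, and the dependency graph $G$ to be connected and of bounded degree. Their abstraction achieves error $\epsilon$ up to horizon $N$ with $O(nN/\epsilon)$ states per variable. We show that $O(n/\epsilon)+(2^\beta\log N)^{O(1)}$ states suffice, where $\beta$ is the largest $b$ such that some ball of radius $(\log N)/b$ in $G$ contains at least $b$ nodes. If the Lipschitz constant exceeds a threshold depending on the degree, then $\Omega(n/\epsilon+2^{\Omega(\beta)})$ states are necessary in the worst case, for any DBN with the same bound on the number of parents.

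For $n\ge\log N$, the cost of the horizon is therefore $2^{\Theta(\sqrt{\log N})}$ on chains, $2^{\Theta((\log N)^{d/(d+1)})}$ on $d$-dimensional cubic lattices, and $N^{\Theta(1/\log\log N)}$ on complete binary trees. The construction discretizes the noise rather than the state, needs no stability assumption, and runs in randomized polynomial time. Gridding cannot match it: on an explicit chain, every grid with bins of diameter at most $1/32$ and error at most $1/4$ needs $\Omega(N^{1/4})$ bins. The results are asymptotic, and the constants are large.

## 1 Introduction

Networks of continuous stochastic components are commonly verified through finite abstractions. The process is replaced by a finite Markov chain, the chain is model checked, and an error bound transfers the answer back to the process [1]. The number of abstract states governs both the memory and the time that this takes.

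Soudjani, Abate and Majumdar [19] showed how to retain the structure of the network in this procedure. They grid each variable separately and store the result as a dynamic Bayesian network (DBN) on the dependency graph of the process. For sparse processes with Lipschitz densities, their bound on the error in the invariance probability is of order $nN\delta$, where $n$ is the dimension, $N$ the horizon, and $\delta$ the bin length. As they point out, the number of states per variable is then linear in the horizon. We determine how far this dependence can be reduced.

Related work improves abstractions in other respects. Adaptive gridding [17] exploits local Lipschitz constants, but its bound remains linear in $N$. Interpolation of a fixed higher order [16] needs more derivatives and still gives a size polynomial in $N$. Compositional methods such as [12] require dissipativity or small-gain conditions. Recent papers learn factored interval abstractions from data [13] and characterize when refinement converges [6], in both cases on partitions of the state space. Lower bounds are known for the query complexity of continuous dynamic programming [4] and for abstractions of deterministic systems [5]. We know of no earlier lower bound for arbitrary DBN abstractions, and of no upper bound subpolynomial in $N$ under the assumptions of [19].

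We prove both, for box-shaped safe sets, bounded degree, and a fixed Lipschitz constant, which must be large enough for the lower bound. The optimal size is the sum of two terms. The first, of order $n/\epsilon$, pays for reading the initial state. The second pays for the horizon and is governed by the growth of balls in the dependency graph. Our two bounds on this term agree up to a constant factor in the exponent whenever $n\ge\log\log N$. In particular, a chain and a binary tree behave differently, although the bound of [19] has the same order for both.

The reason is that a Lipschitz density seldom reacts to the fine digits of its arguments. Detailed information can travel a long way through the network only with very small probability. The noise of one node therefore has to look right only to the few messages that can reach it, or leave it, within the horizon. A small quadrature rule achieves this. Conversely, a network can use a long horizon to wait for the rare step in which a long message gets through.

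The proof combines several known ideas. The random precision in Section 3.1 is a variant of Kalikow's decomposition [8], coupled by shared rejection sampling as in [9]. The closest precedent for our quadrature is the work of Rosset, Gisin and Wolfe [15]. They apply Carathéodory's theorem to one source of a network at a time and obtain exact models, with a cardinality bound exponential in the number of observed variables. To localize this argument we use the rectangle property of communication protocols [11] and select a cheap cut among many, as in crossing-sequence arguments [7]. Rates of similar shape occur for local approximation spaces of elliptic equations [2] and for one-dimensional quantum thermal states [10].

Section 2 fixes the model and states the main theorem. Section 3 constructs the abstraction, and Section 4 gives the lower bounds. Section 5 compares the result with gridding, and Section 6 lists open questions. All proofs are in the Appendix.

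## 2 Structured Markov Processes and Their Abstractions

### 2.1 Structured Markov Processes

Logarithms are to base two, and $\mathbb N_n=\{1,\dots,n\}$. Throughout, $G$ is a connected undirected graph on $\mathbb N_n$, with $n\ge2$ and maximum degree at most $\Delta$. We put $r=\Delta+1$.

We consider Markov processes on $\mathbb R^n$ with transition density $\prod_j t_j(\bar s_j|s)$. The factor $t_j$ depends on $s$ only through the coordinates in a parent set $Pa(j)$. Each parent is either $j$ itself or a neighbor of $j$ in $G$. The safe set is $A=[0,1]^n$.

**Assumption 1.** For some $\lambda\ge1$, and for all $j\in\mathbb N_n$, $x\in[0,1]$ and $s,s'\in A$,
$$|t_j(x|s)-t_j(x|s')|\le\lambda\|s-s'\|_\infty .$$

This holds under the Lipschitz assumption of [19] whenever the in-weights defined there are at most $\lambda$. No continuity in $x$ is required. We denote the class of these processes by $\mathcal C(G,\lambda)$. The letters $c,C$ denote positive constants that may change from line to line. They, and all implied constants, depend only on $\Delta$ and $\lambda$.

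### 2.2 DBN Abstractions for Probabilistic Invariance

Let $p_k(s)$ be the probability that the process started at $s\in A$ stays in $A$ at times $0,\dots,k$.

A finite DBN gives node $j$ a finite set $Z_j$ of safe states and one unsafe state $\phi_j$. At each step the nodes are updated independently, each by a time-invariant conditional probability distribution (CPD) with at most $r$ parents. The *size* of the DBN is $\max_j|Z_j|$. We write $\hat p_k(z)$ for the probability that all nodes stay safe up to time $k$ when started at $z$.

**Definition 1 (Abstraction).** An *$(N,\epsilon)$-abstraction* is a finite DBN together with maps $\xi_j:[0,1]\to Z_j$ such that
$$|p_k(s)-\hat p_k(\xi_1(s_1),\dots,\xi_n(s_n))|\le\epsilon\qquad\text{for all }s\in A,\ k\le N .$$
We denote by $m^*(G,N,\epsilon)$ the least $m$ such that every process in $\mathcal C(G,\lambda)$ has an $(N,\epsilon)$-abstraction of size at most $m$.

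The maps, the CPDs and the parent sets may depend on the process in any way. We always assume $N\ge2$ and $0<\epsilon\le1/4$.

The algorithm of [19] partitions each axis into bins and evaluates the densities at one representative point per bin. With bins of length $\delta$, this changes each update by at most $\lambda\delta$ in total variation, once all unsafe values are identified. Hence its error is at most
$$\lambda nN\delta, \tag{1}$$
and $m^*=O(nN/\epsilon)$.

### 2.3 Growth of the Dependency Graph

For real $\rho\ge0$, let $V(\rho)$ be the largest number of nodes within distance $\rho$ of a single node of $G$.

**Definition 2 (Growth index).** The *growth index* $\beta=\beta(G,N)$ is the largest integer $b\ge1$ with $V((\log N)/b)\ge b$.

**Example 3.** For a chain, that is, a path, $\beta=\Theta(\min\{n,\sqrt{\log N}\})$. The same holds for connected graphs of bounded bandwidth, which include those of the bidiagonal and mass-spring-damper systems in [19]. For a cubic lattice $\{1,\dots,a\}^d$ we have $\beta=\Theta(\min\{n,(\log N)^{d/(d+1)}\})$. For a complete binary tree and $N\ge4$ we have $\beta=\Theta(\min\{n,\log N/\log\log N\})$. No graph of bounded degree has an index of larger order, because $V(\rho)\le r^\rho$ gives $\beta\log\beta\le\log r\cdot\log N$. ∎

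**Theorem 4.** *Let $\lambda\ge128r$. For all $G,N,\epsilon$ as above,*
$$c\Big(\frac n\epsilon+2^{c\beta}\Big)\ \le\ m^*(G,N,\epsilon)\ \le\ C\Big(\frac n\epsilon+(2^{\beta}\log N)^{C}\Big).$$
*The upper bound holds for every $\lambda\ge1$. If $n\ge\log\log N$, the factor $\log N$ can be omitted.*

## 3 Formal Abstractions by Quadrature of the Noise

### 3.1 Markov Processes as Fields of Random Rules

Let $\mathbb X=[0,1]\cup\{\phi\}$, where $\phi$ stands for all unsafe values. For $x\in[0,1]$, let $[x]_\ell$ be the left endpoint of the dyadic interval of length $2^{-\ell}$ that contains $x$. These intervals are half-open, except that the last one is closed. We set $[\phi]_\ell=0$ and apply $[\cdot]_\ell$ to vectors coordinatewise.

A *rule* $\omega$ for node $j$ consists of an integer *level* $\ell\ge1$ and a table that assigns a point $\omega(s)\in\mathbb X$ to each possible value of $([s_i]_\ell)_{i\in Pa(j)}$. Its *width* is the number of distinct points in the table. Define
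$$k_0=\lceil\log(8\lambda)\rceil,\qquad M=4\lambda+4 .$$

**Lemma 5.** *Under Assumption 1, each node $j$ has a law $\nu_j$ on rules with the following properties.*

1. *For every $s\in A$, the point $\omega(s)$ is distributed as the next value of node $j$, with unsafe values replaced by $\phi$.*
2. *$\mathbb P(\ell=k)=2^{k_0-1-k}$ for $k\ge k_0$. In particular, $\mathbb E\,2^{\ell/2}\le2^{k_0}-1$.*
3. *Given $\ell=k$, the width exceeds an integer $J$ with probability at most $2^{rk}e^{-J/M}$.*

A *site* is a pair $(j,t)$ with $t\ge1$. A *rule field* draws an independent rule $\omega_{j,t}$ at each site, from a law that may depend on the site. It evolves by
$$x(0)=s,\qquad x_j(t)=\omega_{j,t}(x(t-1)).$$
Let $\tilde p_k(s)$ be the probability that $\phi$ does not occur up to time $k$. If every site $(j,t)$ has law $\nu_j$, then $\tilde p_k=p_k$. We call a law *tame* if $\mathbb E\,2^{\ell/2}\le2^{k_0}$.

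### 3.2 Local Test Functions

For a site $v=(j,t)$, define the cylinder
$$U_\rho(v)=\{(i,t'):\ \mathrm{dist}_G(i,j)\le\rho,\ |t'-t|\le\rho\}.$$
The next lemma is the central step. It says that the law at $v$ affects all invariance probabilities, up to a small error, through a short list of integrals.

**Lemma 6.** *Let $R\ge1$ be an integer, let $L>0$, and let $v=(j,t)$ with $t>2R$. Suppose that the laws on $U_{2R}(v)\setminus\{v\}$ are tame, and put*
$$B=10k_0V(2R)+\frac{2L}{R},\qquad H(R,L)=4R^2\,2^{(r+1)B}.$$
*There are at most $H(R,L)$ functions $h_\sigma$ from rules to $[0,1]$ such that replacing the law $\nu$ at $v$ by any law $\nu'$ changes $\tilde p_k(s)$ by at most*
$$2^{-L}+\sum_\sigma\Big|\int h_\sigma\,d\nu-\int h_\sigma\,d\nu'\Big| . \tag{2}$$
*The same functions work for all $k$, all $s\in A$, and all laws outside $U_{2R}(v)$. They are unchanged if $v$ and the laws in its cylinder are shifted in time.*

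We combine this with Richter's theorem [14] (see also [3]): given $D$ integrable functions on a probability space and a set of full measure, some probability measure on at most $D+1$ points of that set gives each function the same integral.

A *quadrature at $v$ with parameters $(R,L)$* applies this theorem to the law at $v$, using the functions $h_\sigma$ and $2^{\ell/2}$. The new law has at most $H(R,L)+2$ atoms. It inherits tameness and any almost sure bound on the width. By (2), every $\tilde p_k(s)$ changes by at most $2^{-L}$.

### 3.3 Construction of the Finite DBN

Algorithm 1 uses an ordinary grid for a constant number of steps and quadrature afterwards. It treats the sites in a periodic order, so that a short clock makes the result time-invariant. Its parameters are
$$
\begin{aligned}
R_0&=8(r+1), & R_1&=\max\Big\{R_0,\Big\lfloor\frac{\log N}{2\beta+2}\Big\rfloor\Big\},\\
\tau_0&=2R_0, & \Pi&=2R_1+1,\\
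L_0&=\log(8nR_1/\epsilon), & L_1&=\log(4nN/\epsilon),\\
K_0&=k_0+\lceil\log(4n(\tau_0+1)/\epsilon)\rceil, & K_1&=k_0+\lceil\log(8nN/\epsilon)\rceil,
\end{aligned}
$$
and $J=\lceil M(r+1)K_1\rceil$. To *discard* a rule means to replace it by the rule of level one with constant value $\phi$.

> **Algorithm 1.** Abstraction of a process as a DBN by quadrature of the noise
>
> **Input:** a process in $\mathcal C(G,\lambda)$, a horizon $N$, and a threshold $\epsilon$.
>
> 1. Give every site $(j,t)$ the law $\nu_j$ of Lemma 5.
> 2. Discard the rules of level above $K_1$ or width above $J$. At times $t\le\tau_0+1$, also discard those of level above $K_0$. At times $t\le\tau_0$, replace each output $x\ne\phi$ by $[x]_{K_0}$.
> 3. Color the nodes greedily with $\chi\le V(2R_1)$ colors, so that distinct nodes within distance $2R_1$ have different colors. Group the sites with $t>\tau_0$ into $\chi\Pi$ classes, according to color and $t\bmod\Pi$.
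> 4. For each class in turn, perform a quadrature at each of its sites. Use $(R_0,L_0)$ if $t\le2R_1$, and $(R_1,L_1)$ otherwise. Make the same choice at sites of one node that have the same parameters and, up to a time shift, the same laws in their cylinders.
> 5. Put $\tau_1=(\chi\Pi+1)\Pi$. Let a clock run through $0,1,\dots,\tau_1+\Pi$ and then return to $\tau_1+1$. Write $\tau^+$ for the successor of $\tau$.
> 6. Set $\xi_j(x)=(0,[x]_{K_0})$. Let $Z_j$ consist of these pairs and all pairs $(\tau,x)$ in which $\tau\ge1$ is a clock value and $x\neq\phi$ is an output of an atom of the law at $(j,\tau)$.
> 7. Define the CPD of node $j$ as follows. If its clock shows $\tau$, draw a rule from the law at $(j,\tau^+)$ and apply it to the second components of the states in $Pa(j)$, obtaining $x$. Move to $(\tau^+,x)$. Move to $\phi_j$ instead if $x=\phi$, or if $j$ or one of its parents is already unsafe.
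>
> **Output:** a DBN with parent sets $Pa(j)\cup\{j\}$, and the maps $\xi_j$.

### 3.4 Quantification of the Error and of the Size

**Theorem 7.** *For every process in $\mathcal C(G,\lambda)$, Algorithm 1 defines an $(N,\epsilon)$-abstraction of size at most $C(n/\epsilon+(2^\beta\log N)^C)$.*

Richter's theorem is an existence statement, but (2) tolerates approximate integrals. The abstraction can therefore be obtained by compressing the one in [19].

**Proposition 8.** *Suppose that we are given the CPDs of [19] for a process in $\mathcal C(G,\lambda)$, on a suitable uniform dyadic grid with $O(nN/\epsilon)$ bins per axis and left endpoints as representatives. A randomized algorithm returns, with probability at least $1-\eta$, an $(N,\epsilon)$-abstraction with the size bound of Theorem 7. Its running time, in unit-cost real arithmetic, is polynomial in $nN/\epsilon$ and $\log(1/\eta)$.*

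## 4 Lower Bounds on the Size of the Finite-State DBN

The first term in Theorem 4 is already forced by a single step.

**Proposition 9.** *If $\lambda\ge2$, then $m^*(G,N,\epsilon)\ge n/(16\Delta\epsilon)$.*

For the second term we design a finite network and embed it in a continuous one. In a *weighted network* on $G$, each node has an ordered finite alphabet whose symbols $a$ carry weights $w_a>0$ of total at most one. Node $j$ moves to symbol $y$ with probability $Q_j(y|\cdot)$, which depends on the symbols of its parents. With the remaining probability it *exits*.

**Lemma 10.** *Suppose that changing one parent's symbol from $a$ to an adjacent symbol $a'$ changes each $Q_j(y|\cdot)$ by at most*
$$8\,w_y\,(w_a+w_{a'}). \tag{3}$$
*Then the symbols can be placed at points of $[0,1]$, depending only on the weighted alphabets, such that some process in $\mathcal C(G,128r)$ has the same invariance probabilities from these points as the network.*

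Condition (3) lets a node relay a word of $b$ bits with probability $4^{-b}$. We use this to collect one stored bit from every node of a tree. The root then uses the collected word as an address into an arbitrary table.

**Lemma 11.** *Let $\mathcal T$ be a rooted subtree of $G$ with $b$ nodes, and let $S=\sum_{i\in\mathcal T}(1+\mathrm{depth}(i))$. There are states $s^u\in A$, indexed by $u\in\{0,1\}^b$, with the following property. For every $f:\{0,1\}^b\to\{0,1\}$, some process in $\mathcal C(G,128r)$ satisfies, for all $k\ge4^{S+1}$,*
$$p_k(s^u)=1\ \text{ if }f(u)=0,\qquad p_k(s^u)\le e^{-2}\ \text{ if }f(u)=1 .$$

On a path rooted at one end, these processes have the bidiagonal dependency pattern of the running example in [19], and $S=b(b+1)/2$. A horizon $2^{O(b^2)}$ thus exposes a table of $2^b$ arbitrary bits. Any representation that determines $p_k$ within $1/4$ must encode this table, whether it is a DBN, an interval model or a decision diagram. Counting DBNs gives the following bound.

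**Theorem 12.** *If $\lambda\ge128r$, then $m^*(G,N,\epsilon)\ge c\,2^{c\beta}$.*

## 5 Comparison with the State of the Art

Table 1 compares Theorem 4 with the guarantee of [19]. A DBN of size $m$ has at most $n(m+1)^{r+1}$ CPD entries, so the improvement carries over to memory. Algorithm 1 adds only self-dependencies to the graph, and the sum-product procedure of [19] applies to its output.

**Table 1.** States per variable for fixed $\epsilon$ and fixed $\lambda\ge128r$, as $N\to\infty$.

| Dependency graph | Dimension $n$ | Guarantee of [19] | Optimal size $m^*$ |
|---|---|---|---|
| any | fixed | $O(N)$ | at most $(\log N)^{O(1)}$ |
| chain | $\Theta(\log N)$ | $O(N\log N)$ | $2^{\Theta(\sqrt{\log N})}$ |
| cubic lattice of dimension $d$ | $\Theta(\log N)$ | $O(N\log N)$ | $2^{\Theta((\log N)^{d/(d+1)})}$ |
| complete binary tree | $\Theta(\log N)$ | $O(N\log N)$ | $N^{\Theta(1/\log\log N)}$ |

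One might hope to obtain the same gain from a sharper analysis of gridding, or from a better grid. To rule this out, define a *grid abstraction* as follows. Each axis is partitioned into at most $m$ Borel bins, and each bin $D$ carries a probability measure $\pi_D$. The map $\xi_j$ sends a point to its bin. A CPD entry is the concrete probability of entering a bin, averaged over the product of the measures of the parents' bins. Point masses give the algorithm of [19], with any adaptive choice of bins. Uniform measures give cell averaging, as in [18].

**Theorem 13.**

1. *Fix bins and representative points, at most $m$ per axis. For some process in $\mathcal C(G,1)$, the resulting grid abstraction has error at least $1-e^{-n(N-1)/(4m)}$ at horizon $N$.*
2. *Let $N\ge16$, and let $G$ be the path on $\lceil\log N\rceil+3$ nodes. There is a process in $\mathcal C(G,256)$ for which every grid abstraction with bins of diameter at most $1/32$, and with error at most $1/4$ at horizon $N$ for all initial states, has $m\ge N^{1/4}/15$.*

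The first part is a standard fooling-function argument. It shows that (1) has the right order when the grid is chosen from the Lipschitz constants alone. The second part allows the grid to be tailored to the process. For the same process and the same accuracy, Algorithm 1 needs only $2^{O(\sqrt{\log N})}$ states per variable.

These comparisons are asymptotic. The constants in Theorem 7 are very large, and we claim no saving for the short horizon used in the numerical comparison of [19].

## 6 Conclusions and Future Directions

For sparse Lipschitz processes and box-shaped safe sets, a DBN abstraction needs only subpolynomially many states in the horizon. For large enough Lipschitz constants and $n\ge\log\log N$, the growth index determines the optimal size up to a polynomial.

Several questions remain open. We do not know whether the factor $\log N$ in Theorem 4 is needed in fixed dimension. Our hard processes are nonlinear and their densities vanish on parts of the safe set, so linear Gaussian systems may admit smaller abstractions. The upper bound uses the fact that safety in a box can be checked separately on the two sides of a cut, and it does not cover general safe sets or control inputs. Finally, it would be useful to have a version of the quadrature with practical constants.

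## A Proof of Statements

**Proof of Lemma 5.** Let $\mu$ be Lebesgue measure on $[0,1]$ plus a unit atom at $\phi$, so that $\mu(\mathbb X)=2$. Write $t=t_j$ and set $t(\phi|s)=1-\int_0^1t(x|s)\,dx$. Then $t(\cdot|s)$ is a probability density with respect to $\mu$, and it is $\lambda$-Lipschitz in $s$ at every point of $\mathbb X$. For $k\ge k_0-1$ define
$$a_k(x|s)=\big(t(x|[s]_k)-\lambda2^{-k}\big)_+,\qquad \alpha_k(s)=\int a_k\,d\mu,\qquad\theta_k=1-2^{k_0-1-k}.$$
Since $\|[s]_{k+1}-[s]_k\|_\infty\le2^{-k-1}$ and $\|s-[s]_k\|_\infty\le2^{-k}$, we have
$$a_k\le a_{k+1},\qquad t-2\lambda2^{-k}\le a_k\le t .$$
The density $t(\cdot|[s]_k)$ has mass one, so $1\ge\alpha_k\ge1-2\lambda2^{-k}\ge\theta_{k+1}$. Together with $\theta_k\le\theta_{k+1}^2$, this gives $\theta_k\le\theta_k/\alpha_k\le\theta_{k+1}$.

The functions $u_k=(\theta_k/\alpha_k)a_k$ therefore increase from $u_{k_0-1}=0$ to $t$, and $u_k$ has mass $\theta_k$. Hence
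$$t=\sum_{k\ge k_0}2^{k_0-1-k}q_k,\qquad q_k=2^{k+1-k_0}(u_k-u_{k-1}),$$
where $q_k(\cdot|s)$ is a probability density that depends only on $([s_i]_k)_{i\in Pa(j)}$. Moreover,
$$u_k-u_{k-1}\le t-\theta_{k-1}a_{k-1}\le(1-\theta_{k-1})t+(t-a_{k-1})\le2^{k_0-k}t+4\lambda2^{-k}.$$
It follows that $q_k(x|s)\le2t(x|s)+1\le g(x)$, where $g(x)=2t(x|0)+2\lambda+1$ has integral $M$.

Draw the level $k$ with probability $2^{k_0-1-k}$. Independently, draw proposals $Y_1,Y_2,\dots$ with density $g/M$ and uniform variables $\zeta_1,\zeta_2,\dots$ on $[0,1]$. Let $\omega(s)$ be the first $Y_i$ with $\zeta_ig(Y_i)\le q_k(Y_i|s)$. For each $s$ this is rejection sampling from $q_k(\cdot|s)$ with acceptance probability $1/M$, which proves part 1.

Part 2 follows from $\mathbb E\,2^{\ell/2}=2^{k_0/2}/(2-\sqrt2)$ and $k_0\ge3$. The table has at most $2^{rk}$ entries, so the first $J$ proposals fail to fill it with probability at most $2^{rk}(1-1/M)^J$. This proves part 3. ∎

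**Proof of Lemma 6.** Write $U_\rho=U_\rho(v)$, and define the rings $W_q=U_{2q}\setminus U_{2q-2}$ for $q\in\mathbb N_R$. They are disjoint, avoid $v$, and together contain at most $5R\,V(2R)$ sites. Call a ring *light* if the levels of its rules sum to at most $B$. Let $E$ be the event that no ring is light. By independence, tameness and Markov's inequality,
$$\mathbb P(E)\le2^{-RB/2}\,2^{5k_0RV(2R)}=2^{-L}. \tag{4}$$
This event does not involve the rule at $v$.

*Transcripts.* If $E$ fails, let $q$ be the index of the first light ring. Call $U_{2q-1}$ the inside, and call everything else, including the initial state, the outside. For $i\in Pa(i')$, the arc from $(i,t'-1)$ to $w=(i',t')$ carries the *message* $[x_i(t'-1)]_{\ell_w}$, where $\ell_w$ is the level at $w$. An arc moves one step in time and at most one step in $G$. Hence every arc between the inside and the outside, in either direction, ends in $W_q$.

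The *transcript* records:

- the index $q$;
- the levels on $W_q$;
- the messages on all arcs between the inside and the outside;
- the first time, measured from $t$, at which $\phi$ occurs inside, or $\infty$ if it does not occur.

Let $\sigma$ range over all records of this form whose levels sum to at most $B$. There are $R$ choices of $q$. There are at most $2^B$ choices of levels, since a sequence of positive integers is determined by its set of partial sums. Given the levels, the messages have at most $rB$ bits in total. The last entry has at most $4R$ values. So there are at most $H(R,L)$ records.

*Factorization.* Fix $\sigma$. Run the inside on its own, taking the incoming messages from $\sigma$. Let $I_\sigma=1$ if no ring before $W_q$ is light and if the levels on $W_q\cap U_{2q-1}$, the outgoing messages and the first occurrence of $\phi$ all agree with $\sigma$. Otherwise let $I_\sigma=0$. The earlier rings lie inside, so $I_\sigma$ depends only on the inside rules.

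Likewise, run the outside on its own from $s$, taking its incoming messages from $\sigma$. Call it consistent if the levels on $W_q\setminus U_{2q-1}$ and the messages it sends agree with $\sigma$.

If the true transcript is $\sigma$, both partial runs coincide with the true run, so $I_\sigma=1$ and the outside is consistent. Conversely, suppose that $I_\sigma=1$ and the outside is consistent. If both partial runs agree with the true run up to some time, then the recorded messages sent at that time are the true ones, and the runs agree at the next time as well. By induction they agree throughout, so $E$ fails and the true transcript is $\sigma$.

Let $O_\sigma$ be the indicator that the outside is consistent and that neither its run nor the record $\sigma$ shows $\phi$ up to time $k$. We have shown that
$$\mathbf 1\{\text{safe up to time }k\}\,\mathbf 1_{E^c}=\sum_\sigma I_\sigma O_\sigma .$$
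Let $h_\sigma(\omega)$ be the expectation of $I_\sigma$ when the rule at $v$ is fixed to be $\omega$. It depends only on the other laws in the cylinder, and it is invariant under time shifts. Since $I_\sigma$ and $O_\sigma$ are independent,
$$\tilde p_k(s)=\sum_\sigma\mathbb E[O_\sigma]\int h_\sigma\,d\nu+\mathbb P(\text{safe up to time }k,\ E).$$
The coefficients $\mathbb E[O_\sigma]$ lie in $[0,1]$ and do not depend on $\nu$. By (4), the last term lies in $[0,2^{-L}]$ for every $\nu$. This proves (2). ∎

**Proof of Theorem 7.** *Error.* Only sites with $t\le N$ affect $\tilde p_k$ for $k\le N$. By Lemma 5, the first discarding operation in step 2 affects a given site with probability at most
$$2^{k_0-1-K_1}+2^{rK_1}e^{-J/M}\le2^{k_0-1-K_1}+2^{-K_1}\le\frac{\epsilon}{4nN}.$$
The second has total probability at most $n(\tau_0+1)2^{k_0-1-K_0}\le\epsilon/4$. After it, the values at times $0,\dots,\tau_0$ are read only at levels at most $K_0$. Rounding them, including the initial state, changes no message. Thus step 2 costs at most $\epsilon/2$ and leaves all laws tame, with width at most $J$.

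In step 4, no site lies in the cylinder of another site of its class. We may therefore perform the quadratures of a class one at a time without altering each other's test functions. Tameness and the width bound are preserved. By Lemma 6, the total cost is at most
$$2nR_1\,2^{-L_0}+nN\,2^{-L_1}=\epsilon/2 .$$

*Time invariance.* We claim that after $\kappa$ classes have been treated, the sites $(j,t)$ and $(j,t+\Pi)$ have the same law whenever $t>(\kappa+1)\Pi$. For $\kappa=0$ this holds because $\Pi\ge\tau_0+1$. Suppose that it holds for $\kappa$, and let $t>(\kappa+2)\Pi$. The two sites belong to the same class and both use $(R_1,L_1)$. Their cylinders lie after time $(\kappa+1)\Pi$, so they carry the same laws up to the shift. The next round therefore treats the two sites identically, which proves the claim.

The final laws are thus periodic after time $\tau_1$. They are finitely supported, by step 2 for $t\le\tau_0$ and by step 4 for $t>\tau_0$. The DBN of steps 5–7 reproduces this rule field up to the first occurrence of $\phi$. It is therefore an $(N,\epsilon)$-abstraction.

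*Size.* With $H=\max\{H(R_0,L_0),H(R_1,L_1)\}$, we have
$$|Z_j|\le(\tau_0+1)2^{K_0}+(\tau_1+\Pi)\,J\,(H+2). \tag{5}$$
The first term is $O(n/\epsilon)$. The maximality of $\beta$ gives $V((\log N)/(\beta+1))\le\beta$. By the choice of $R_1$,
$$V(2R_1)\le\beta+r^{2R_0},\qquad\frac{\log N}{R_1}\le4(\beta+1),\qquad R_1=O(\log N).$$
Since $2(r+1)/R_1\le2(r+1)/R_0=1/4$, we obtain
$$H\le C\,(n/\epsilon)^{1/4}(2^\beta\log N)^C .$$
Also, $\tau_1+\Pi=O(\beta\log^2N)$ and $J\le C(n/\epsilon)^{1/4}\log N$. The second term of (5) is thus at most $C(n/\epsilon)^{1/2}(2^\beta\log N)^C$. The inequality $xy\le x^2+y^2$ completes the proof. ∎

**Proof of Proposition 8.** Use the parameters of Algorithm 1 for $\epsilon'=\epsilon/3$, and take the grid with $2^{K_1}$ bins. Replace each density $t_j(\cdot|s)$ on $[0,1]$ by its average over each bin. The new process lies in $\mathcal C(G,\lambda)$ and has the same grid abstraction. By (1), the invariance probabilities of the two processes differ by at most $2\lambda nN2^{-K_1}\le\epsilon'$.

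For the new process, the functions $g$ and $q_k$ with $k\le K_1$ in the proof of Lemma 5 are step functions computable from the given CPDs. Instead of testing the width, discard a rule when $J$ proposals do not fill its table. This is the event bounded in that proof. The laws of step 2 can then be sampled in polynomial time.

Since $\beta\le\log N$, the number $H$ in (5) is polynomial in $nN/\epsilon$. Put $\gamma=\epsilon'/(3nNH)$. To perform a quadrature at $v$, sample rules from its law and, independently, sample configurations of the rest of its cylinder. Let $\hat h_\sigma(\omega)$ be the average of $I_\sigma$ over these configurations, with $\omega$ placed at $v$. By Hoeffding's inequality and a union bound, polynomially many samples ensure the following, except with probability $\eta/(n(\tau_1+\Pi))$:

- $|\hat h_\sigma-h_\sigma|\le\gamma$ at every sampled rule, for every $\sigma$;
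- the sample mean of each $h_\sigma$ is within $\gamma$ of its expectation;
- the sample mean of $2^{\ell/2}$, a variable bounded by $2^{K_1/2}$, is within $1$ of its expectation.

Reduce the empirical law to at most $H+2$ atoms while preserving the means of all $\hat h_\sigma$ and of $2^{\ell/2}$. This is Carathéodory's reduction, carried out by repeated Gaussian elimination. The resulting law is tame by part 2 of Lemma 5, and it integrates each $h_\sigma$ with error at most $3\gamma$. By (2), the additional error over all sites is at most $3\gamma HnN=\epsilon'$. The total error is at most $3\epsilon'=\epsilon$.

In round $\kappa+1$, compute quadratures only for $t\le(\kappa+3)\Pi$ and copy them periodically to later times, as justified in the proof of Theorem 7. At most $n(\tau_1+\Pi)$ quadratures are computed, which gives the stated running time and success probability. ∎

**Proof of Proposition 9.** The graph has at least $n/2$ edges, so it has a matching with $h\ge n/(4\Delta)$ edges. Orient each matched edge as $(i,j)$, and set $t_j(x|s)=1-|s_i-s_j|$ for $x\in[0,1]$ and $s\in A$. Place the remaining mass outside $[0,1]$. Give all other nodes the uniform density on $[0,1]$.

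Consider an abstraction of size $m$. For each matched edge $(i,j)$, two of the points $0,1/m,\dots,1$, say $x_i\ne y_i$, have the same image under $\xi_i$. Let $s_i=s_j=x_i$ on every matched edge, and obtain $s'$ from $s$ by changing each such $s_i$ to $y_i$. The two states have the same abstract image, but $p_1(s)=1$ and $p_1(s')\le e^{-h/m}$. Hence $1-e^{-h/m}\le2\epsilon\le1/2$, which gives $h/m\le4\epsilon$. ∎

**Proof of Lemma 10.** On each axis, lay out consecutive slots of lengths $w_a$, in the order of the alphabet. Call the closed middle half of a slot its *plateau*, and the middle quarter its *core*. Place the symbol at the center.

Decode a real number randomly, as follows. On a plateau, return the symbol of that plateau. Between two consecutive plateaus, choose between their symbols with linearly interpolated probabilities. Beyond the outermost plateaus, return the nearest symbol. Decode the coordinates of $s$ independently, and put
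$$t_j(x|s)=\frac4{w_y}\,\mathbb E\,Q_j(y\,|\,\text{decoded }s)\qquad\text{for $x$ in the core of }y .$$
Set the density to zero elsewhere in $[0,1]$, and spread the remaining mass uniformly over $[2,3]$.

Started in cores, this process follows the network exactly until it exits. The gap between adjacent plateaus has length $(w_a+w_{a'})/4$. By (3), the density is $128$-Lipschitz in each of its at most $r$ parent coordinates. ∎

**Proof of Lemma 11.** Let $\mathcal T_j$ be the subtree rooted at $j$, and let $b_j$ be its number of nodes, so that $\sum_jb_j=S$. Nodes outside $\mathcal T$ have a single symbol and never exit.

A node $j\in\mathcal T$ has two *blanks*, labeled $0$ and $1$, each of weight $1/4$. It also has all *words* in $\{0,1\}^{\mathcal T_j}$, each of weight $2^{-b_j-1}$. Its *stored bit* is the label of its blank, or coordinate $j$ of its word. Order the symbols as follows: the words with stored bit $0$, blank $0$, blank $1$, and the words with stored bit $1$.

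At every step, node $j$ tosses a coin with success probability $4^{-b_j}$. If the coin succeeds and all children of $j$ in $\mathcal T$ hold words, then $j$ moves to the word formed from these words and its own stored bit. Otherwise it moves to the blank labeled by its stored bit. There is one exception: instead of moving to a word $u$ with $f(u)=1$, the root exits.

We verify (3). Changing the symbol of a child $i$ changes each $Q_j(y|\cdot)$ by at most $4^{-b_j}$, while
$$w_y(w_a+w_{a'})\ge2^{-b_j-1}\,2^{-b_i}\ge4^{-b_j}.$$
Changing the symbol of $j$ to an adjacent one matters only between the two blanks, where (3) allows a change of $4w_y$. This equals $1$ if $y$ is a blank. If $y$ is a word, it equals $2^{1-b_j}\ge4^{-b_j}$. So Lemma 10 applies.

Let $s^u$ place each $j\in\mathcal T$ at the blank $u_j$. Stored bits never change, so every word that appears is a restriction of $u$. If $f(u)=0$, the process never exits.

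Suppose that $f(u)=1$, and let $t>S$. If the coin of every $j\in\mathcal T$ succeeds at time $t-\mathrm{depth}(j)$, then the root has exited by time $t$. This event has probability $4^{-S}$, and different values of $t$ involve disjoint sets of coins. For $k\ge4^{S+1}$ we conclude that
$$p_k(s^u)\le(1-4^{-S})^{k-S}\le e^{-2}.\qquad∎$$

**Proof of Theorem 12.** We may assume $\beta\ge8$. Some ball of radius $\rho=(\log N)/\beta$ contains at least $\beta$ nodes, which forces $\rho\ge1$. Let $\mathcal T$ consist of the first $b=\lfloor\beta/8\rfloor$ nodes of a breadth-first search from its center. Then
$$1\le S\le b(1+\rho)\le\tfrac14\log N,$$
so $k=4^{S+1}\le2^{4S}\le N$.

Put $m=m^*(G,N,\epsilon)$. For each $f$, take an abstraction of size at most $m$ of the process in Lemma 11. Round every probability of moving to a safe state down to a multiple of $1/(10nkm)$, and give the remainder to the unsafe state. Each update changes by at most $1/(10nk)$ in total variation, so $\hat p_k$ changes by at most $1/10$. At the image of $s^u$, the rounded DBN thus has invariance probability at least $0.65$ if $f(u)=0$, and at most $e^{-2}+0.35<1/2$ if $f(u)=1$.

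Consequently, $f$ is determined by the parent sets, the rounded CPDs on safe states, and the values of each $\xi_j$ at two fixed points. These data can be written with $O(nm^{r+1}\log(nkm))$ bits. There are $2^{2^b}$ functions $f$, and $\log k=2S+2\le4n^2$. Hence
$$2^b\le C\,n^4m^{r+2}.$$
Proposition 9 gives $n\le4\Delta m$, so $2^b\le Cm^{r+6}$. ∎

**Proof of Theorem 4.** The upper bound is Theorem 7. The lower bound follows by averaging the bounds of Proposition 9 and Theorem 12. Since $G$ is connected, $V(\rho)\ge\min\{n,\lfloor\rho\rfloor+1\}$, and so $\beta\ge\min\{n,\lfloor\sqrt{\log N}\rfloor\}$. If $n\ge\log\log N$, this gives $\log N\le2^{2\beta}$, and the factor $\log N$ is absorbed into the constant in the exponent. ∎

**Proof of Theorem 13.** *Part 1.* Let $Z_j$ be the set of representatives on axis $j$, and put $t_j(x|s)=1-\mathrm{dist}(s_j,Z_j)$ for $x\in[0,1]$ and $s\in A$. The abstraction never exits. In the concrete process, the coordinates are independent and, conditionally on survival so far, uniform after each step. Moreover,
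$$\int_0^1\mathrm{dist}(x,Z_j)\,dx\ge\int_0^{1/(2m)}(1-2my)\,dy=\frac1{4m}.$$
Hence $p_N\le(1-1/(4m))^{n(N-1)}$.

*Part 2.* Let $k=\lceil\log N\rceil$. The nodes behave as follows.

- Node 1 stores a fixed value $\alpha\in\{0,1\}$.
- Node 2 is continuous. It is redrawn on $[0,1]$ at every step, with density $1$ if $\alpha=0$ and with density $2x$ if $\alpha=1$.
- Node 3 stores a fixed value $\gamma\in\{1,2\}$ and a flag. At every step the flag is set to one with probability $s_2^\gamma$, and to zero otherwise.
- Nodes $4,\dots,k+3$ form a binary counter. Each holds a bit and a flag. It adds its predecessor's flag to its bit modulo two and sets its own flag to the carry. The last node exits on a carry.

Embed the discrete nodes as in Lemma 10, with all weights equal to $1/4$, so that (3) holds automatically. Node 2 reads node 1 through the same decoding, and its density is $8$-Lipschitz in $s_1$. The density of node 3 is $32$-Lipschitz in $s_2$. Every node has at most two parents, so $\lambda=256$ suffices.

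Start the discrete nodes at the centers of their cores, with all flags zero and the counter at $2^k-\theta$, where $1\le\theta\le2^k$. Carries advance by one node per step. The process is therefore safe up to time $N$ exactly when node 3 raises fewer than $\theta$ flags at times $1,\dots,N-k$. All these flags except the first are independent and have a common probability $q$. Their number is $N'=N-k-1\ge N/2$.

A bin of diameter at most $1/32$ that meets a core lies within the corresponding plateau. The grid abstraction therefore decodes all discrete symbols correctly. The same description applies to it, with $q$ replaced by some $\hat q$.

Let $X$ be uniform on $[0,1]$. Given $X$, draw $Z$ from $\pi_D$, where $D$ is the bin of $X$ on axis 2. For $(\alpha,\gamma)=(0,2)$ we have $q=1/3$ and $\hat q=\mathbb EZ^2$. For $(\alpha,\gamma)=(1,1)$ we have $q=2/3$ and $\hat q=2\,\mathbb E[XZ]$. Writing $|D|$ for Lebesgue measure,
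$$\Big(\mathbb EZ^2-\frac13\Big)-\Big(2\,\mathbb E[XZ]-\frac23\Big)=\mathbb E(X-Z)^2\ge\sum_D\frac{|D|^3}{12}\ge\frac1{12m^2}.$$
One of the two settings thus has $|q-\hat q|\ge1/(24m^2)$. Choose that setting, and let $\theta=\lceil N'(q+\hat q)/2\rceil$.

By Chebyshev's inequality, a binomial variable with $N'$ trials deviates from its mean by less than $2\sqrt{N'}$ with probability at least $15/16$. The first flag adds at most one to the count. If $N'|q-\hat q|/2\ge2\sqrt{N'}+1$, then one of the two invariance probabilities is at least $15/16$ and the other is at most $1/16$, which contradicts the error bound. Hence
$$\frac{N'}{48m^2}<3\sqrt{N'},$$
and $m>(N')^{1/4}/12\ge N^{1/4}/15$. ∎
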